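\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\w}{\bar\omega}

\title{\LARGE \bf Multi-channel Opportunistic Access: A Short Convexity Proof that the Greedy Policy is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user senses $k$ of $n$ independent, statistically identical two-state Markov channels in every time slot, and earns one unit for each sensed channel that is good. Ahmad and Liu proved that if the channels are positively correlated in time, it is optimal always to sense the $k$ channels most likely to be good. We give a short proof of their theorem in full generality. It is an induction on a property of the optimal value function in one variable: news about a channel has a value between zero and the probability that the news is bad. One algebraic identity then shows that the greedy action is optimal and also supplies the bound that continues the induction. No auxiliary policy, ordered list of channels or sample-path argument is needed.
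\end{abstract}

\section{Introduction}

We study the following control problem. There are $n$ independent Markov chains on $\{0,1\}$ with common transition probabilities $p_{ij}$. At each step a user inspects $k$ of them and is paid the number found in state $1$. All chains keep moving, and those not inspected stay hidden. The aim is to maximize the expected discounted payment. This is a partially observed Markov decision process (POMDP) \cite{SS}, and a restless bandit with multiple plays \cite{Whittle}.

In opportunistic spectrum access the chains are radio channels, state $1$ means that a transmission will succeed, and $k$ is the number of channels the hardware can sense at once. The model is idealized, since the channels are identical and sensing is free of error. It nevertheless contains the basic tension between using a promising channel now and learning about another for later.

The greedy policy ignores the value of learning. Koole, Liu and Righter \cite{KLR} gave early conditions for its optimality in a closely related transmission model. In the present model it was proved optimal for $n=2$, $k=1$ in \cite{ZKL} and for $k=n-1$ in \cite{LZ}. Under the condition $p_{11}\ge p_{01}$, Ahmad, Liu, Javidi, Zhao and Krishnamachari \cite{ALJZK} settled $k=1$, and Ahmad and Liu \cite{AL} settled every $k$. Later work treats reset processes \cite{LWZ}, limits on the number of channels used \cite{LLA}, and channels with more states \cite{OT}; see \cite{NM} for a survey.

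The proofs in \cite{ALJZK,AL,LLA,OT} analyze an auxiliary policy that works through an arbitrarily ordered list of channels, and track how its reward changes when the list is swapped or rotated. Here we prove the theorem of \cite{AL} directly from the optimal value function, varying at most two of its arguments at a time. Arguments from convexity were tried before the list method \cite{JKZL}. As reported in \cite{ALJZK}, they needed further restrictions on the parameters to go beyond two channels. Our new ingredient is an \emph{upper} bound on the amount of convexity that reproduces itself under dynamic programming.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:prelim} gives its dynamic program. Section~\ref{sec:opt} contains the whole proof. Section~\ref{sec:disc} compares it with earlier arguments, and Section~\ref{sec:conc} concludes.

\section{Problem Formulation}\label{sec:problem}

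Fix $1\le k\le n$, a horizon $T$ and a discount factor $0\le\beta\le1$. An \emph{action} is a $k$-element subset of $\{1,\dots,n\}$. In slot $t$ the user chooses an action $a(t)$ on the basis of past observations, sees the states of the channels in $a(t)$, and earns one unit for each that is in state $1$. Every channel then makes a transition.

The channels start independently, so they remain independent given the observations. The information state is therefore the vector $\w(t)\in[0,1]^n$ whose entry $\omega_i(t)$ is the conditional probability that channel $i$ is in state $1$ in slot $t$. Sensing replaces $\omega_i$ by the observed state, $0$ or $1$. The transition then applies
\[
\tau(x)=p_{01}+(p_{11}-p_{01})x
\]
to every entry. Given $\w(1)=\w$, the problem is
\[
\text{(P):}\quad \max_\pi J_T^\pi(\w),\quad
J_T^\pi(\w)=E^\pi\sum_{t=1}^T\beta^{t-1}\!\sum_{i\in a(t)}\omega_i(t).
\]

\section{Preliminaries}\label{sec:prelim}

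For a set $c$ of channels, let $\w^{c}$ be the random vector obtained from $\w$ by replacing each $\omega_i$ with $i\in c$ by an independent Bernoulli$(\omega_i)$ variable. With $\tau$ acting entrywise, the dynamic program for (P) is $V_{T+1}=0$ and
\begin{align}
V_t(\w;a)&=\sum_{i\in a}\omega_i+\beta\,E\,V_{t+1}\big(\tau(\w^{a})\big),\label{eq:dp}\\
V_t(\w)&=\max_{|a|=k}V_t(\w;a).\nonumber
\end{align}
Thus $V_t(\w;a)$ is the value of taking action $a$ at time $t$ and acting optimally afterwards. A policy that always attains the maximum is optimal for (P) \cite[Ch.~6]{KV}; this standard principle is the only outside result we use. The recursion treats all channels alike, so $V_t(\w)$ is symmetric in the entries of $\w$.

An action $z$ is \emph{greedy} at $\w$ if $\omega_i\ge\omega_j$ whenever $i\in z$ and $j\notin z$. A greedy policy takes such an action in every slot, breaking ties in any way.

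\section{Optimality of the Greedy Policy}\label{sec:opt}

\begin{theorem}[Ahmad and Liu]\label{thm:main}
Suppose $p_{11}\ge p_{01}$. For all $1\le t\le T$ and $\w\in[0,1]^n$, every action $z$ that is greedy at $\w$ satisfies
\[
V_t(\w;z)\ge V_t(\w;a)\quad\text{for all actions }a.
\]
Hence every greedy policy is optimal for (P).
\end{theorem}

\medskip
The proof uses one definition and two elementary lemmas. For $f:[0,1]\to\mathbb R$ put
\[
D_f(u,v,w)=(w-v)f(u)+(v-u)f(w)-(w-u)f(v).
\]
Call $f$ \emph{mildly convex} if, for all $0\le u\le v\le w\le1$,
\begin{equation}\label{eq:mild}
0\le D_f(u,v,w)\le w-v.
\end{equation}

The left inequality is ordinary convexity. To interpret the right one, take $u<w$ and write $v=\theta u+(1-\theta)w$. Then (\ref{eq:mild}) reads
\[
0\le\theta f(u)+(1-\theta)f(w)-f(v)\le\theta .
\]
So a message that either lowers a belief $v$ to $u$ or raises it to $w$ is worth at most the probability $\theta$ that it lowers it.

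The first lemma lists operations that preserve (\ref{eq:mild}).

\medskip
\begin{lemma}\label{lem:closure}
\emph{(i)} Mild convexity is preserved by adding an affine function, by multiplying by $\beta\in[0,1]$, and by taking convex combinations.

\emph{(ii)} If $f$ is mildly convex and $p_{11}\ge p_{01}$, then $f\circ\tau$ is mildly convex.

\emph{(iii)} Let $f$ be mildly convex and $b\in[0,1]$. If $0\le f\le1$ on $[0,b]$ and $f\le0$ on $[b,1]$, then $f^+=\max(f,0)$ is mildly convex.
\end{lemma}

\begin{proof}
(i) $D_f$ is linear in $f$ and vanishes for affine $f$.

(ii) Let $\lambda=p_{11}-p_{01}$. If $\lambda=0$, then $f\circ\tau$ is constant. If $\lambda>0$, then $\tau(u)\le\tau(v)\le\tau(w)$, and
\[
\lambda D_{f\circ\tau}(u,v,w)=D_f\big(\tau(u),\tau(v),\tau(w)\big)
\]
lies between $0$ and $\tau(w)-\tau(v)=\lambda(w-v)$.

(iii) As a maximum of convex functions, $f^+$ is convex, so only the upper bound needs proof. If $w\le b$, then $f^+=f$ at $u$, $v$ and $w$. If $w>b$, then $f^+(w)=0$, and so $D_{f^+}(u,v,w)\le(w-v)f^+(u)\le w-v$.
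\end{proof}

\medskip
The second lemma compares two channels competing for one place. In it, $G$ stands for the value after sensing, and $S(x,y)$ for the value of sensing a channel of belief $x$ while leaving one of belief $y$ unobserved.

\medskip
\begin{lemma}\label{lem:exchange}
Let $G:[0,1]^2\to\mathbb R$ be symmetric and mildly convex in each variable, and put
\begin{equation}\label{eq:S}
S(x,y)=x+x\,G(1,y)+(1-x)\,G(0,y).
\end{equation}
Then $0\le S(x,y)-S(y,x)\le1$ whenever $x\ge y$.
\end{lemma}

\begin{proof}
Let $\Delta_1=D_{G(1,\cdot)}(0,y,x)$ and $\Delta_0=D_{G(0,\cdot)}(y,x,1)$, that is,
\begin{align*}
\Delta_1&=(x-y)G(1,0)+y\,G(1,x)-x\,G(1,y),\\
\Delta_0&=(1-x)G(0,y)+(x-y)G(0,1)-(1-y)G(0,x).
\end{align*}
Since $G(1,0)=G(0,1)$,
\begin{equation}\label{eq:identity}
S(x,y)-S(y,x)=(x-y-\Delta_1)+\Delta_0 .
\end{equation}
By (\ref{eq:mild}), the first term on the right lies in $[0,x-y]$ and the second in $[0,1-x]$.
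\end{proof}

\medskip
\emph{Proof of Theorem~\ref{thm:main}:}
If $k=n$ there is only one action, so let $k<n$. We use backward induction on $t$. Suppose that $V_{t+1}$ is mildly convex in each entry when the others are fixed, as $V_{T+1}=0$ is. We show that greedy actions are optimal at time $t$, and that $V_t$ has the same property.

Take two channels $i\ne j$ and a set $c$ of $k-1$ other channels. Fix all entries of $\w$ except $\omega_i$ and $\omega_j$, and define
\[
G(\omega_i,\omega_j)=\sum_{m\in c}\omega_m+\beta\,E\,V_{t+1}\big(\tau(\w^{c})\big).
\]
The expectation is a finite average whose weights do not involve $\omega_i$ or $\omega_j$. Hence $G$ is symmetric, because $V_{t+1}$ is, and it is mildly convex in each variable by Lemma~\ref{lem:closure}(i) and (ii). Define $S$ by (\ref{eq:S}). Conditioning in (\ref{eq:dp}) on the state of the one sensed channel outside $c$ gives
\begin{equation}\label{eq:pair}
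\begin{aligned}
V_t(\w;c\cup\{i\})&=S(\omega_i,\omega_j),\\
V_t(\w;c\cup\{j\})&=S(\omega_j,\omega_i).
\end{aligned}
\end{equation}

\emph{Greedy actions are optimal at time $t$.}
By (\ref{eq:pair}) and Lemma~\ref{lem:exchange}, replacing a sensed channel $j$ by an unsensed channel $i$ with $\omega_i\ge\omega_j$ never lowers the value. Any action $a$ is turned into a given greedy action $z$ by such replacements, exchanging the members of $a\setminus z$ for those of $z\setminus a$ one at a time. Thus $V_t(\w;z)\ge V_t(\w;a)$.

\emph{$V_t$ is mildly convex in each entry.}
Let $\omega_i=x$ vary and fix the other entries. Rank the other channels by decreasing belief. Let $c$ consist of the first $k-1$, let $j$ be the $k$th, and put $b=\omega_j$. For every $x$, one of $c\cup\{i\}$ and $c\cup\{j\}$ is greedy, hence optimal. So by (\ref{eq:pair}),
\[
V_t(\w)=\max\{S(x,b),S(b,x)\}=S(x,b)+f^+(x),
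\]
where $f(x)=S(b,x)-S(x,b)$. By (\ref{eq:S}), $S(x,b)$ is affine in $x$, while $S(b,x)$ is a constant plus a convex combination of $G(1,x)$ and $G(0,x)$. So $f$ is mildly convex. Lemma~\ref{lem:exchange} gives $0\le f\le1$ on $[0,b]$ and $f\le0$ on $[b,1]$. By Lemma~\ref{lem:closure}(iii) and (i), $V_t$ is mildly convex in $x$. This completes the induction.
\hfill$\square$

\section{Discussion}\label{sec:disc}

The infinite horizon case follows at once. A greedy policy $g$ with a fixed tie-breaking rule does not depend on $T$, and $J_T^g\ge J_T^\pi$ for every $T$ and every policy $\pi$. For $\beta<1$, letting $T\to\infty$ gives optimality for the discounted reward. For $\beta=1$, dividing by $T$ and taking lower limits gives optimality for the average reward.

The closest earlier argument is that of \cite{AL}. It introduces the reward $W_t$ of a list policy for every ordering of the channels, and identifies it with the greedy reward on sorted lists. It then reduces optimality to an inequality for adjacent swaps. That inequality is proved jointly with one for cyclic shifts, by an induction with seven cases that follows where each channel lands in the next list. The same two inequalities underlie the finite horizon result of \cite{LLA}.\footnote{As we recall it, the proof for identical arms in \cite{LWZ} is a condensed induction of the same kind. We have been able to check only the abstracts of \cite{KLR} and \cite{LWZ}.}

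The present proof uses neither $W_t$ nor these two inequalities. The function $V_t$ is symmetric, so there are no positions to follow. All channels but two are averaged into $G$, so $n$ and $k$ appear in neither lemma, and multiple plays are no harder than a single play. Optimality and the bound needed for the next step are the lower and upper estimates of the same identity (\ref{eq:identity}).

Several ideas come from earlier work. The upper bound in Lemma~\ref{lem:exchange} says that one wrong choice costs at most one unit. It was suggested by the cyclic shift inequalities in Lemma~3 of \cite{ALJZK} and Lemma~3(A) of \cite{AL}, and both papers also argue by exchanging pairs of channels. Convexity of POMDP value functions is classical \cite{SS}, and carrying a class of functions through a dynamic program is a standard method \cite{Koole}. To our knowledge, the upper bound in (\ref{eq:mild}) and its use through (\ref{eq:identity}) are new.

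Positive correlation enters only in Lemma~\ref{lem:closure}(ii), where it ensures that bad news about a channel is still bad news one slot later. The assumption cannot simply be dropped: \cite{ALJZK} gives a counterexample with $n=4$, $k=1$ and $p_{11}<p_{01}$.

\section{Conclusion}\label{sec:conc}

We have reproved the theorem of Ahmad and Liu for all $n$, $k$, horizons, discount factors and initial beliefs. The optimal value function is convex in each belief, but only mildly so. As a result, any advantage in information from sensing a worse channel is at most the immediate reward given up.

\end{document}
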